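# Distributionally Robust Games with Two Players: Universality and FIXP-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nash equilibria of a two-player game form a finite union of polytopes, and in the zero-sum case linear programming finds one. In 2015 Loizou introduced distributionally robust games in which the players minimise a worst-case Conditional Value at Risk (CVaR). They know only the support of the payoffs, their mean, and a bound on their mean absolute deviation. His main theorem expresses the set of equilibria as a projection of the solution set of a multilinear system.

We determine exactly which sets occur. Up to affine isomorphism, the equilibrium sets of these games are the nonempty compact semialgebraic sets. Two players suffice and no projection is needed. Every such set also occurs, up to homeomorphism, when the mean game is zero-sum, all payoffs vary in intervals of one common length, and one player is risk neutral. In this restricted class, computing an equilibrium is FIXP-complete and deciding whether there is a second one is $\exists\mathbb R$-complete. The same construction lowers the number of players in the FIXP-completeness theorem of Gangwani and Sinha from three to two.

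## 1 Introduction

Nash [17] proved that every finite game has a mixed equilibrium. With two players, the equilibria form a finite union of polytopes [11], a rational game has a rational equilibrium, and finding one is PPAD-complete [5]. With three players, exact computation is FIXP-complete [7], and every real algebraic variety is isomorphic to a set of totally mixed equilibria [6]. Levy [12] and Vigeral and Viossat [20] showed that every nonempty compact semialgebraic subset of a cube is a projection of the equilibrium set of a game with additional players.

In 2006, Aghassi and Bertsimas [2] studied players who guard against the worst payoff matrix in a polytope. They described the equilibria by a multilinear system. Loizou [14, 15] obtained such a description for players who guard against the worst payoff distribution in an ambiguity set. These descriptions give an upper bound on how complicated the equilibria can be. They remain nonlinear for two players, and they do not say how much of this nonlinearity is real.

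Later work gave partial answers. Existence of equilibria for general ambiguity sets is treated in [18]. McMahan, Artiglio and Xie [16] showed that payoff uncertainty makes zero-sum matrix games PPAD-hard. The closest work is that of Gangwani and Sinha [10], on games with sampled payoffs and coherent risk measures. For three standard measures they prove membership in FIXP, and FIXP-completeness for three or more players, where hardness is inherited from Nash games. For two players they prove that approximate equilibria are PPAD-complete, and they give a game with only irrational equilibria.

In this paper we prove the converse of Loizou's theorem and settle the exact complexity of the two-player case.

### 1.1 Structure and Contributions of the Paper

- Section 2 recalls the model and the results that we quote.
- Section 3 characterises the equilibrium sets up to affine isomorphism (Theorem 3.1). Unlike the results of [12, 20], this involves no projection and no additional players. The corresponding statement is false for Nash games with any number of players.
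- Section 4 shows that a zero-sum matrix game with interval uncertainty can reproduce, one for one, the solutions of any polynomial variational inequality on a cube (Theorems 4.1 and 4.2).
- Section 5 proves FIXP-completeness and $\exists\mathbb R$-completeness for two players, for every fixed pair of risk levels except the risk-neutral one (Theorem 5.1). It also treats the model of [10] (Theorem 5.2).
- Section 6 shows that these phenomena need both the intervals and the deviation bound.
- Section 7 gives two examples, and Section 8 concludes.

### 1.2 Notation

- $S_a$ is the set of probability vectors in $\mathbb R^a$, and $e_j$ is the pure strategy $j$.
- Player $i$ has $a_i$ actions. We put $S=\prod_iS_{a_i}$ and $S_{-1}=\prod_{i\ge2}S_{a_i}$.
- $P=(P^1,\dots,P^N)$ is a payoff array, and $\pi_i(P;x)$ is the expected payoff of player $i$ at $x\in S$.
- Norms and inequalities for arrays are entrywise.
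- $[t]^+=\max\{t,0\}$ and $\operatorname{clip}(t)=\min\{[t]^+,1\}$.
- Two sets are *affinely isomorphic* if an affine bijection between their affine hulls maps one onto the other.

## 2 Mathematical Background

### 2.1 Distributionally Robust Games

A *distributionally robust game* is given by a polytope $\mathcal U$ of payoff arrays, a mean $M\in\mathcal U$, a number $s\ge0$, and risk levels $\varepsilon_i\in(0,1]$. Its ambiguity set is
$$\mathcal F=\{Q:\ Q[\tilde P\in\mathcal U]=1,\ \ \mathbb E_Q\tilde P=M,\ \ \mathbb E_Q\|\tilde P-M\|_1\le s\}.$$
Player $i$ has utility
$$u_i(x)=-\sup_{Q\in\mathcal F}\ Q\text{-CVaR}_{\varepsilon_i}[-\pi_i(\tilde P;x)].$$
The level $\varepsilon_i=1$ means risk neutrality. An *equilibrium* is a profile $x\in S$ in which each $x^i$ maximises $u_i(x^{-i},\cdot)$. We use the standard dual form of CVaR [19]:
$$Q\text{-CVaR}_\varepsilon[Z]=\max\{\varepsilon^{-1}\mathbb E_Q[\chi Z]:\ 0\le\chi\le1,\ \mathbb E_Q\chi=\varepsilon\}.$$

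**Theorem 2.1** *(Loizou [14], [15, Theorem 4.1]).* If $\mathcal U$ is given by linear inequalities, the equilibrium set is a coordinate projection of the solution set of an explicit system of multilinear equations and inequalities, of size polynomial in the data.

The next lemma is implicit in the dual linear program in Loizou's proof. Put $\mathcal U_1=\{M\}$ and, for $\varepsilon<1$,
$$\mathcal U_\varepsilon=\Big\{P\in\mathcal U:\ M+\tfrac{\varepsilon}{1-\varepsilon}(M-P)\in\mathcal U,\ \ \|P-M\|_1\le\tfrac{s}{2\varepsilon}\Big\}.$$

**Lemma 2.2** *(Robust form).* $u_i(x)=\min_{P\in\mathcal U_{\varepsilon_i}}\pi_i(P;x)$.

*Proof.* The case $\varepsilon_i=1$ is immediate, so let $\varepsilon=\varepsilon_i<1$. Given $Q\in\mathcal F$ and $\chi$ as above, put
$$P=\mathbb E_Q[\chi\tilde P]/\varepsilon,\qquad P'=\mathbb E_Q[(1-\chi)\tilde P]/(1-\varepsilon).$$
Both lie in $\mathcal U$, and $\varepsilon P+(1-\varepsilon)P'=M$. By Jensen's inequality,
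$$s\ge\varepsilon\|P-M\|_1+(1-\varepsilon)\|P'-M\|_1=2\varepsilon\|P-M\|_1 .$$
So $P\in\mathcal U_\varepsilon$, and $\varepsilon^{-1}\mathbb E_Q[\chi\,\pi_i(\tilde P;x)]=\pi_i(P;x)$.

Conversely, every $P\in\mathcal U_\varepsilon$ arises in this way from the distribution with mass $\varepsilon$ at $P$ and mass $1-\varepsilon$ at $M+\frac{\varepsilon}{1-\varepsilon}(M-P)$. This distribution lies in $\mathcal F$. ∎

### 2.2 Semialgebraic Sets and Complexity Classes

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities.

The class FIXP [7] consists of the search problems that reduce to finding a fixed point of a continuous self-map of a polytope. The map is given by a circuit over $+,-,\times,/,\max,\min$ with rational constants. Our reductions are the SL-reductions of [7]: they run in polynomial time, and each coordinate of the required solution is a rational affine function of one coordinate of the solution found.

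The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to the solvability over $\mathbb R$ of a system of polynomial equations and inequalities with integer coefficients.

We quote four results.

1. *(Tarski–Seidenberg [4].)* Sets defined by first-order formulas over the ordered field $\mathbb R$ are semialgebraic.
2. *(Finiteness theorem [4, Theorem 2.7.2].)* Over any real closed field, a closed semialgebraic set can be written with finitely many polynomials as
$$E=\bigcup_a\bigcap_b\{\varphi_{ab}\ge0\}.\tag{1}$$
3. *(Etessami–Yannakakis [7].)* Computing a Nash equilibrium of a three-player game is FIXP-complete.
4. *(Abrahamsen–Adamaszek–Miltzow [1].)* It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $z_i=1$, $z_i+z_j=z_k$ and $z_iz_j=1$ has a solution in $[\frac12,2]^n$.

## 3 The Equilibrium Sets of Distributionally Robust Games

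**Theorem 3.1** *(Characterisation of equilibrium sets).* Fix $N\ge2$, numbers of actions $a_2,\dots,a_N\ge2$, and risk levels with $\varepsilon_1<1$. For a set $E\subseteq S_{-1}$, Conditions 1 and 2 are equivalent.

**Condition 1)** $E$ is nonempty, closed and semialgebraic.

**Condition 2)** There is a distributionally robust game with these parameters, in which player 1 has finitely many actions including an action $0$, whose equilibrium set is exactly $\{e_0\}\times E$.

Consequently, a subset of $\mathbb R^n$ is affinely isomorphic to the equilibrium set of a distributionally robust game if and only if it is nonempty, compact and semialgebraic. Two players, one of them risk neutral, suffice.

As in [20], the proof steers play outside $E$ towards a chosen point of $E$. The new step is to place all auxiliary variables in the worst-case payoff array, so that they do not appear in the equilibrium.

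**Lemma 3.2.** For every closed semialgebraic $E\subseteq S_{-1}$ there is a matrix $G(y)$, with entries affine in $y$ and of absolute value at most $1$ on $S_{-1}$, such that for $y\in S_{-1}$,
$$y\in E\iff G(y)\lambda\le0\ \text{ for some probability vector }\lambda .$$

*Proof.* Write $E$ as in (1), with $\varphi_{ab}(y)=\sum_{|\nu|\le d}\varphi_{ab\nu}y^\nu$. Index $\lambda$ by the pairs $(a,\nu)$. Let $G(y)\lambda\le0$ express the conditions
$$\lambda_{a,\nu+e_k}=y_k\lambda_{a,\nu}\quad(|\nu|<d),\qquad \sum_\nu\varphi_{ab\nu}\lambda_{a,\nu}\ge0,$$
for all $a,b,k$. They say that $\lambda_{a,\nu}=y^\nu\lambda_{a,0}$ and $\lambda_{a,0}\varphi_{ab}(y)\ge0$.

If a probability vector satisfies them, then some $\lambda_{a,0}$ is positive, so $y\in E$. Conversely, if $y$ lies in the $a$-th set of the union, take $\lambda_{a,\nu}$ proportional to $y^\nu\ge0$ and all other coordinates zero. Finally, rescale $G$. ∎

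**Proof of Theorem 3.1.** In any distributionally robust game, Lemma 2.2 shows that $u_i$ is the minimum of finitely many multilinear polynomials. It is therefore continuous, semialgebraic, and concave in $x^i$. The equilibrium set is closed, it is semialgebraic by Tarski–Seidenberg, and it is nonempty by Kakutani's theorem, as in [2]. In particular, Condition 2 implies Condition 1.

Now assume Condition 1. Fix $y^*\in E$ and take $G$ from Lemma 3.2. Let $K$ be the disjoint union of the action sets of players $2,\dots,N$, so that $y=(y_k)_{k\in K}$.

*The utilities.* Player 1 has the action $0$, and an action $(k,j)$ for each $k\in K$ and each row $j$ of $G$. For his mixed strategy $x$, put $w_k=(x_{k,j})_j$ and $t_k=\sum_jx_{k,j}$. We will arrange that
$$u_1(x,y)=\sum_{k\in K}\Big(\min_l\,(w_k^\top G(y))_l-2\,[\,t_k-(y^*_k-y_k)\,]^+\Big).\tag{2}$$
The other players have certain payoffs. A player who uses action $k$ receives $1$ if player 1 uses some $(k,j)$, and $0$ otherwise. Thus action $k$ is worth $t_k$.

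*The ambiguity set.* The coordinates of $x$ sum to $1$. Hence the right side of (2) is the minimum of finitely many functions that are linear in $x$ with coefficients affine in $y$. Each of them is $\pi_1(P;x,y)$ for some array $P$. Let $V$ be the finite set of these arrays, with the payoffs of the other players as just prescribed.

Let $M$ have the same payoffs for the other players, and satisfy $M^1\ge P^1$ for all $P\in V$. For $P\in V$ put $P'=M+\frac{\varepsilon_1}{1-\varepsilon_1}(M-P)$, and define
$$\mathcal U=\operatorname{conv}\{P,P':P\in V\},\qquad s=2\max_{P\in V}\|P-M\|_1 .$$
Then $M\in\mathcal U$ and $V\subseteq\mathcal U_{\varepsilon_1}\subseteq\mathcal U$. Since $(P')^1\ge P^1$, the minimum of $\pi_1(\cdot\,;x,y)$ over $\mathcal U$ is attained in $V$. Lemma 2.2 gives (2).

*Every equilibrium has $x=e_0$.* Suppose that $t_k>0$ and $t_k>y_k^*-y_k$. Move a small fraction $\delta$ of $w_k$ to action $0$. The first term of the $k$-th summand in (2) falls by at most $\delta t_k$, while the second rises by $2\delta t_k$. So every best response satisfies
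$$t_k>0\ \Longrightarrow\ y_k<y_k^*.$$

Suppose that in an equilibrium $t_k>0$ for an action $k$ of some player $i\ge2$. Every action $k'$ that this player uses has $t_{k'}\ge t_k>0$, and hence $y_{k'}<y^*_{k'}$. Summing over his support gives $1<1$. Therefore all $t_k$ vanish.

*The profile $(e_0,y)$ is an equilibrium exactly when $y\in E$.* Against $e_0$, players $2,\dots,N$ are indifferent.

If $y\in E$, take $\lambda$ from Lemma 3.2. Then $\min_l(w_k^\top G(y))_l\le w_k^\top G(y)\lambda\le0$. The second term of each summand is nonincreasing in $t_k$. So $e_0$ is a best response.

If $y\notin E$, the minimax theorem gives a probability vector $w$ with $w^\top G(y)>0$. Also $y\ne y^*$, so $y_k<y^*_k$ for some $k$. Playing $w_k=(y^*_k-y_k)w$, with the remaining mass on action $0$, is strictly better than $e_0$.

This proves Condition 2. The last assertion follows because a compact subset of $\mathbb R^n$ has an affinely isomorphic copy in $S_{n+1}$. ∎

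## 4 Zero-Sum Games with Interval Uncertainty

The support used in Section 3 is tailored to $E$, and its description may be very long. We now require the support to be a cube.

**Definition** *(Interval game).* Fix $\varepsilon\in(0,1)$. The *interval game* $(A,c,s)$ is the two-player distributionally robust game with
$$M=(A,-A),\qquad \mathcal U=\{P:\|P-M\|_\infty\le c\},\qquad\varepsilon_1=\varepsilon,\quad\varepsilon_2=1,$$
and deviation bound $s$. We write $x$ for the row strategy and $y$ for the column strategy.

For $F:\mathbb R^n\to\mathbb R^n$, let $\operatorname{Sol}(F)$ be the set of $z\in[0,1]^n$ such that, for all $i$,
$$F_i(z)>0\Rightarrow z_i=1,\qquad F_i(z)<0\Rightarrow z_i=0 .$$
This is the variational inequality of $F$ on the cube.

**Theorem 4.1** *(Simulation by interval games).* For every polynomial map $F:\mathbb R^n\to\mathbb R^n$ there are an interval game and a rational $\mu>0$ such that
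$$(x,y)\longmapsto(y_1/\mu-1,\dots,y_n/\mu-1)\tag{3}$$
is a bijection from the equilibrium set onto $\operatorname{Sol}(F)$. If $\varepsilon$ and the coefficients of $F$ are rational, then so is the game, and for $F$ of bounded degree it can be constructed in polynomial time.

In the game that we build, the row player's best response is inversely proportional to certain probabilities of the column player. The column player therefore faces reciprocals of his own variables, and reciprocals are enough to express polynomials.

**Proof.**

*Step 1: Reduction to squares.* Suppose that we append a coordinate $w$ with component $f-w$, where $f$ is a polynomial in the earlier coordinates. The condition at $w$ then holds exactly when $w=\operatorname{clip}(f)$.

For coordinates $a,b$ we can thus append, in turn, coordinates with the values
$$w_1=a^2,\quad w_2=b^2,\quad w_3=\big(\tfrac{a+b}2\big)^2,\quad w_4=2w_3-\tfrac12(w_1+w_2)=ab .$$
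All these values lie in $[0,1]$. Repeating this, we obtain a coordinate for every nonlinear monomial of $F$, and we substitute it for that monomial. Forgetting the new coordinates is a bijection between the new and old solution sets.

Multiplying a component by a positive constant does not change the solutions. So, after enlarging $n$, we may assume that each $F_i$ has one of two forms:

- $F_i$ is affine, with $|F_i|\le1$ on $[0,1]^n$;
- $F_i=\sigma_i(z)^2-z_i$, where $\sigma_i$ is affine with $|\sigma_i|\le1$ on $[0,1]^n$.

*Step 2: Reduction to reciprocals.* The idea of expressing squares through reciprocals is also used in [1]. Put $T=3n$, $L=10T$ and $\delta=1/(2TL)$. Define affine functions $\ell_1,\dots,\ell_T$ by
$$(\ell_{3i-2},\ell_{3i-1},\ell_{3i})=\begin{cases}(1-\delta F_i,\ 1,\ 1)&\text{in the first case},\\(1+\delta\sigma_i,\ 1-\delta\sigma_i,\ 1-\delta^2z_i)&\text{in the second case}.\end{cases}$$
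On the cube, $|\ell_j-1|\le\delta$. In the two cases, $1/\ell_{3i-2}+1/\ell_{3i-1}-2/\ell_{3i}$ equals
$$\frac{\delta F_i}{1-\delta F_i}\qquad\text{and}\qquad\frac2{1-\delta^2\sigma_i^2}-\frac2{1-\delta^2z_i}$$
respectively, so it has the sign of $F_i$.

Define linear forms $(h_{3i-2},h_{3i-1},h_{3i})(z)=(z_i,z_i,-2z_i)$. Then, for $z\in[0,1]^n$,
$$z\in\operatorname{Sol}(F)\iff z\text{ maximises }\ z'\mapsto\sum_{j=1}^T\frac{h_j(z')}{\ell_j(z)}\ \text{ over }[0,1]^n.\tag{4}$$

*Step 3: The columns.* Put $m=n+2T\ge7$ and $\mu=1/((m+1)(2T+1)L)$. There are $m+1$ columns, and we write
$$y=(y_1,\dots,y_n,q_1,\dots,q_{2T+1}).$$
Define $r_j=2jL(\ell_j-1)$ and
$$f_1=h_1-\tfrac12r_1-\sum_iz_i,\qquad f_j=jh_j-(j-1)h_{j-1}-\tfrac12(r_j+r_{j-1})\quad(2\le j\le T).$$
Telescoping gives
$$\sum_iz_i+\sum_{k\le j}f_k+\sum_{k<j}r_k+\tfrac12r_j=jh_j.\tag{5}$$

For $v=(z,\alpha,\beta)\in\mathbb R^n\times\mathbb R^T\times\mathbb R^T$, define $y(v)$ by
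$$y_i=\mu(1+z_i),\qquad q_{2j-1}=\mu\big((2j-1)L+f_j(z)-\alpha_j\big),\qquad q_{2j}=\mu\big(2jL+r_j(z)-\beta_j\big),$$
with $q_{2T+1}$ chosen so that the coordinates sum to $1$. This is an affine bijection from $\mathbb R^m$ onto the hyperplane of vectors with sum $1$.

Let $C=[0,1]^m$ and $C^+=[-\frac12,\frac32]^m$. On $C$ we have $|h_j|\le2$ and $|r_j|\le1$. Hence $|f_j-\alpha_j|\le4T$ and $|r_j-\beta_j|\le2$ there. Doubling a cube about its centre at most doubles the maximum absolute value of an affine function. On $C^+$ the two bounds are therefore $8T$ and $4$.

Since $L=10T$ and $T\ge3$, we obtain
$$0<y_i<q_1<q_2<\dots<q_{2T+1}\quad\text{and}\quad q_{2j}\ge\mu T\qquad(v\in C^+).\tag{6}$$
The coordinate $q_{2T+1}$ is the largest because each of the other $m$ coordinates is less than $\mu(2T+1)L=1/(m+1)$.

*Step 4: The rows.* Let $H$ be the $T\times(m+1)$ matrix, with entries in $\{0,\frac12,1\}$, defined by
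$$(Hy)_j=\tfrac12q_{2j}+\sum_{k>2j}q_k .$$
Using (5) and the fact that the coordinates of $y(v)$ sum to $1$, we get
$$(Hy(v))_j=\text{const}_j-\mu jh_j(z)+\mu\Big(\sum_{k\le j}\alpha_k+\sum_{k<j}\beta_k+\tfrac12\beta_j\Big).\tag{7}$$

Let $R$ be the $2m\times(m+1)$ matrix with $Ry(v)=(-v,\ v-\mathbf 1)$. It exists because every affine function on our hyperplane is the restriction of a linear form. Let $\Gamma$ be the sum of the entries of $H$, and put $\Lambda=2m/\mu$. The game is
$$A=\begin{pmatrix}H\\ \Lambda R\end{pmatrix},\qquad c=\max\Big\{1,\frac\varepsilon{1-\varepsilon}\Big\},\qquad s=2\varepsilon\Gamma .$$
The claims about rationality and running time follow from these formulas.

We call the rows of $\Lambda R$ *guards*. Write $x=(p,g)$ according to the two blocks of $A$, and let $t=\sum_lg_l$. We call $p$ *balanced* at $y$ if $p_jq_{2j}$ does not depend on $j$.

With these parameters, $\mathcal U_\varepsilon=\{P:\|P-M\|_\infty\le1,\ \|P-M\|_1\le\Gamma\}$. This is a budgeted uncertainty set in the sense of Bertsimas and Sim [3]. Lemma 2.2 gives
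$$u_1(x,y)=\Lambda g^\top Ry-\Phi(x,y),\qquad u_2(x,y)=-x^\top Ay,\tag{8}$$
where
$$\Phi(x,y)=\max\{x^\top Dy:\ 0\le D\le1,\ \|D\|_1\le\Gamma\}-p^\top Hy .$$

We claim two properties of $\Phi$.

**(a)** $0\le\Phi\le1$ for all mixed strategies.

**(b)** If $y=y(v)$ with $v\in C^+$, and $t\le\mu/2$, then $\Phi(x,y)=0$ if and only if $p$ is balanced.

Let $D^*$ equal $H$ on the first block and $0$ on the guards. It is feasible in the maximum, and $x^\top D^*y=p^\top Hy$. This gives (a).

If $p_jq_{2j}>p_kq_{2k}$ for some $j,k$, raise the entry $\frac12$ in row $j$ of $D^*$ to $1$, and lower the entry $\frac12$ in row $k$ to $0$. The objective increases, so $\Phi>0$.

Conversely, suppose that $p_jq_{2j}=\theta$ for all $j$. By (6), $1-t=\sum_j\theta/q_{2j}\le\theta/\mu$. Hence $\theta\ge\mu/2\ge t$, and every product $x_ay_b$ in a guard row is at most $\theta$. Together with the ordering in (6), this shows that $x_ay_b\ge\theta$ wherever $D^*_{ab}>0$, and $x_ay_b\le\theta$ wherever $D^*_{ab}<1$. So every feasible $D$ satisfies
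$$x^\top(D-D^*)y\le\theta\sum_{a,b}(D_{ab}-D^*_{ab})\le0 .$$
This proves (b). From now on we use no property of $\Phi$ other than (a) and (b).

*Step 5: Every equilibrium gives a solution.* Let $(x,y)$ be an equilibrium, and write $y=y(v)$. Let $y^\circ=y(\frac12,\dots,\frac12)$, which is a mixed strategy by (6). Any row of $H$ gives player 1 at least $-1$, and player 2 may deviate to $y^\circ$. Therefore
$$-1\le u_1(x,y)\le\Lambda g^\top Ry\le x^\top Ay\le x^\top Ay^\circ\le1-\Lambda t/2 .$$
It follows that $u_1(x,y)\le1$ and $t\le4/\Lambda<\mu/2$.

Let $\eta=\max_l(Ry)_l$. A guard attaining this maximum gives player 1 at least $\Lambda\eta-1$. So $\eta\le2/\Lambda\le\frac12$, which means that $v\in C^+$.

Suppose that $\eta>0$. Player 1 can put mass $\mu/2$ on that guard and choose the first block balanced. By (b) he then receives
$$\Lambda\eta\mu/2>\Lambda\eta t\ge u_1(x,y),$$
a contradiction. Hence $Ry\le0$, that is, $v\in C$.

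Now $u_1(\cdot,y)\le0$, and a balanced strategy without guards attains $0$. So $u_1(x,y)=0$. By (a) and (b),
$$g^\top Ry=0\quad\text{and}\quad p\text{ is balanced}.\tag{9}$$
In particular, all $p_j$ are positive. For every $v'\in C$ we have $Ry(v')\le0$, and hence
$$p^\top Hy(v')\ge x^\top Ay(v')\ge x^\top Ay=p^\top Hy(v).$$

By (7), every $\alpha_k$ and $\beta_k$ has a positive coefficient in $p^\top Hy(\cdot)$. Thus $\alpha=\beta=0$, and $z$ maximises $\sum_jjp_jh_j(z')$ over $z'\in[0,1]^n$. Since $q_{2j}=2jL\mu\,\ell_j(z)$ and $p$ is balanced, the numbers $jp_j$ are a common positive multiple of the numbers $1/\ell_j(z)$. By (4), $z\in\operatorname{Sol}(F)$.

*Step 6: Every solution comes from exactly one equilibrium.* Let $z\in\operatorname{Sol}(F)$, $v=(z,0,0)$ and $y=y(v)$. Let $\hat p\in S_T$ be the unique balanced probability vector. Let $\gamma\in\mathbb R^m$ be the gradient of the affine function $v'\mapsto\hat p^\top Hy(v')$. On $C$ this function takes values in $[0,1]$, so $|\gamma_l|\le1$. By (4) and (7), it is minimised over $C$ at $v$.

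By Step 5, an equilibrium that maps to $z$ has column strategy $y$. Its row strategy is a positive multiple of $(\hat p,\lambda/\Lambda)$, where $\lambda=(\lambda^-,\lambda^+)\ge0$ and, by (9),
$$\lambda_l^-v_l=0=\lambda_l^+(1-v_l)\quad\text{for all }l.\tag{10}$$
Since $y$ has full support, it is a best response exactly when $x^\top Ay(v')$ is constant in $v'$. This is the condition
$$\gamma-\lambda^-+\lambda^+=0.\tag{11}$$
By (10), $\lambda^-_l\lambda_l^+=0$. So (11) forces $\lambda^-_l=[\gamma_l]^+$ and $\lambda^+_l=[-\gamma_l]^+$. This proves uniqueness.

Conversely, this $\lambda$ satisfies (11). It also satisfies (10), because $v$ is a minimiser over $C$. The resulting $x$ has $t\le m/\Lambda=\mu/2$. By (b) and (10), $u_1(x,y)=0$, which is the maximum of $u_1(\cdot,y)$. So $(x,y)$ is an equilibrium. ∎

**Remark 4.1** *(Two variants).* By Lemma 2.2, the utilities (8) are unchanged in each of the following games.

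1. The support is $\{(B,-B):\|B-A\|_\infty\le c\}$ and $s$ is doubled. Then every possible payoff array is zero-sum.
2. The support is $\{(B,-A):\|B-A\|_\infty\le c\}$ and $\varepsilon_2\in(0,1]$ is arbitrary.

**Theorem 4.2** *(Universality of interval games).* For every nonempty closed semialgebraic $E\subseteq[0,1]^n$ there is an interval game for which (3) is a homeomorphism from the equilibrium set onto $E$. If $\varepsilon$ is rational and $E$ is defined with real algebraic coefficients, the game can be taken rational.

*Proof.* We apply Theorem 4.1 to a system adapted from [20]. Write $E$ as in (1), and fix $z^*\in E$. Use coordinates $z_i$ and $w_{ab}$, with the respective components
$$(z_i^*-z_i)\prod_a\sum_bw_{ab}\qquad\text{and}\qquad-\varphi_{ab}(z)-w_{ab}.$$
The conditions at $w$ say that $w_{ab}=\operatorname{clip}(-\varphi_{ab}(z))$. The product is then zero for $z\in E$ and positive otherwise. If it is positive, the conditions at $z$ force $z=z^*\in E$, a contradiction. So the solutions project bijectively onto $E$. A continuous bijection between compact sets is a homeomorphism.

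In the algebraic case, apply the finiteness theorem over the field of real algebraic numbers. By the transfer principle [4], the resulting description is valid over $\mathbb R$, and $z^*$ can be chosen algebraic. All coefficients of our system then lie in a real number field $\mathbb Q(\tau^*)$.

After a rational affine change of $\tau^*$, there is a rational polynomial $\psi$ with $\psi(0)>0>\psi(1)$ whose only root in $[0,1]$ is $\tau^*$. Append a coordinate $\tau$ with component $\psi(\tau)$. The condition at $\tau$ holds exactly when $\tau=\tau^*$. Finally, write each coefficient as a rational polynomial in $\tau^*$, and replace $\tau^*$ by $\tau$. ∎

## 5 Computing Equilibria of Distributionally Robust Games

In this section all data are rational, and $\mathcal U$ is given by linear inequalities.

**Theorem 5.1** *(Complexity of two-player games).* Fix rational risk levels $(\varepsilon_1,\varepsilon_2)\ne(1,1)$. For two-player distributionally robust games:

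1. computing an equilibrium is FIXP-complete;
2. deciding whether there is more than one equilibrium is $\exists\mathbb R$-complete.

If $\varepsilon_2=1$, both statements hold already for interval games.

The excluded pair $(1,1)$ gives ordinary bimatrix games. Variational inequalities on a cube, and the closely related generalised circuits, are established starting points for FIXP-hardness [8, 13]. Membership in FIXP is in the spirit of [9, 10]. We include direct arguments for both steps.

*Proof.* By symmetry and Remark 4.1, it suffices to prove hardness for interval games.

*FIXP-hardness.* Take a three-player Nash game. Let $\pi_{ij}(z)$ be the payoff of action $j$ of player $i$, viewed as a bilinear polynomial in the other players' variables. Scale the payoffs so that $|\pi_{ij}|<\frac12$ whenever all variables lie in $[0,1]$. Use coordinates $z_{ij}$ and $\nu_i$, with the respective components
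$$\tfrac12+\pi_{ij}(z)-\nu_i\qquad\text{and}\qquad\sum_jz_{ij}-1 .$$

Consider a solution. If $\sum_jz_{ij}>1$, then $\nu_i=1$, so all $z_{ij}=0$. If $\sum_jz_{ij}<1$, then $\nu_i=0$, so all $z_{ij}=1$. Both cases are contradictory, so the sum is $1$.

If $z_{ij}>0$, its component is nonnegative. A strictly better action would then have a positive component, and hence probability $1$, which is impossible. So $z$ is a Nash equilibrium. Theorem 4.1 and the map (3) complete an SL-reduction.

*$\exists\mathbb R$-hardness.* Take a system as in result 4 of Section 2.2. Rescale it to equations $\varphi_l(z_1,\dots,z_n)=0$ of degree at most two on $[0,1]^n$. Add a coordinate $z_0$, and put
$$\omega=(z_0-1)^2+\sum_l\varphi_l^2,\qquad F_i=-z_i\,\omega\quad(0\le i\le n).$$
Then $\operatorname{Sol}(F)$ consists of the origin and the zeros of $\omega$ in the cube, and $\omega(0)>0$. So the game of Theorem 4.1 has a second equilibrium exactly when the system is solvable.

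*Membership.* Membership in $\exists\mathbb R$ follows from Theorem 2.1.

For FIXP, fix a player $i$. Introduce variables that bound the absolute values of the entries of $P-M$. By Lemma 2.2, $u_i(x)$ is then the value of a linear program
$$\min\{d(x)^\top w:\ Jw\le b\}.$$
Here $P$ is part of $w$, and the entries of $d(x)$ are zero or products of probabilities. The feasible set is nonempty and lies in an explicit rational box $\mathcal B$. By Cramer's rule, we can compute $\kappa$ of polynomial bit length such that, for every $x\in S$, some optimal dual solution satisfies $0\le\lambda^*\le\kappa-1$.

Give each player variables $x^i\in S_{a_i}$, $w\in\mathcal B$ and $0\le\lambda\le\kappa$. Replace $w$ by $w-d(x)-J^\top\lambda$ and $\lambda$ by $\lambda+Jw-b$, each truncated to its box. Replace $x^i$ by its image under Nash's map [17] for this player's array $P$:
$$x^i_j\longmapsto\frac{x^i_j+\Delta_j}{1+\sum_k\Delta_k},\qquad\Delta_j=[\pi_i(P;x^{-i},e_j)-\pi_i(P;x)]^+ .$$
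These updates define a continuous self-map of a polytope by a circuit of polynomial size.

At a fixed point, $x^i$ is a best response under $P$. Also, $(w,\lambda)$ is a saddle point of $d^\top w+\lambda^\top(Jw-b)$ on the two boxes. Comparing $w$ with an optimal solution of the linear program gives
$$d^\top w+\kappa\sum_l[(Jw-b)_l]^+\le u_i(x).$$
On the other hand, linear programming duality gives
$$u_i(x)=d^\top w+\lambda^{*\top}(Jw-b)\le d^\top w+(\kappa-1)\sum_l[(Jw-b)_l]^+ .$$
So $w$ is feasible and optimal. For every deviation $\xi$,
$$u_i(x^{-i},\xi)\le\pi_i(P;x^{-i},\xi)\le\pi_i(P;x)=u_i(x).$$
Hence $x$ is an equilibrium. ∎

In the model of Gangwani and Sinha [10], $\tilde P$ is drawn from an explicit finite list of samples, and a player maximises $\rho(\pi_i(\tilde P;x))$. They study mean–semideviation, mean–deviation and mean–CVaR:
$$\mathbb EX-\gamma\,\mathbb E[\mathbb EX-X]^+,\qquad\mathbb EX-\tfrac\gamma2\,\mathbb E|X-\mathbb EX|,\qquad(1-\gamma)\mathbb EX-\gamma\,\text{CVaR}_\varepsilon[-X],$$
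where $\gamma\in(0,1]$ and $\varepsilon\in(0,1)$. For each of these, computing an exact equilibrium lies in FIXP [10, Theorem 3].

**Theorem 5.2** *(Games with sampled payoffs).* For each of the three functionals, with any fixed rational parameters in these ranges, computing an equilibrium of a two-player game is FIXP-complete.

*Proof.* Each functional satisfies $\rho(X+a)=\rho(X)+a$ and $\min X\le\rho(X)\le\mathbb EX$. The last inequality is strict unless $X$ is constant.

Use the matrices from the proof of Theorem 4.1. For $1\le j<T$, define $Z_j$ by
$$x^\top Z_jy=p_jq_{2j}-p_{j+1}q_{2j+2}.$$
Take $2(T-1)$ equally likely samples. In them, player 1 has the matrices $\binom{0}{\Lambda R}\pm Z_j$, and player 2 always has $-A$.

Then (8) holds with $\Phi=-\rho(X)$, where $X$ is drawn uniformly from the list $\pm x^\top Z_jy$. This variable has mean zero and satisfies $|X|\le1$. It is constant exactly when $p$ is balanced. So (a) and (b) hold, and Steps 5 and 6 apply unchanged.

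The reduction of Theorem 5.1 now gives hardness. A positive affine rescaling puts the payoffs in $[0,1]$, as required in [10], without changing the equilibria. ∎

## 6 Analysing the Ambiguity Set

Besides the mean, an interval game has two constraints on the distribution: the intervals and the deviation bound. If either is slack, the conclusion of Theorem 4.2 fails.

**Lemma 6.1** *(Special cases).* The equilibrium set of a two-player distributionally robust game is a finite union of polytopes in each of the following cases.

1. $\mathcal U$ is a product of intervals, and $s\ge2\max_{P\in\mathcal U}\|P-M\|_1$.
2. For each $i$ with $\varepsilon_i<1$, the set $\mathcal U$ contains the $\ell_1$-ball about $M$ of radius $s/(2\min\{\varepsilon_i,1-\varepsilon_i\})$.

If the data are rational, so are the polytopes.

*Proof.* In case 1, each $\mathcal U_{\varepsilon_i}$ is a product of intervals. The minimum in Lemma 2.2 is always attained at its lower corner. The game is thus a bimatrix game, as in the special class of [2], and [11] applies.

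In case 2, $\mathcal U_{\varepsilon_i}$ is an $\ell_1$-ball about $M$. Its radius is $\omega_i=s/(2\varepsilon_i)$ if $\varepsilon_i<1$, and $\omega_i=0$ otherwise. Therefore
$$u_i(x,y)=x^\top M^iy-\omega_i\|x\|_\infty\|y\|_\infty .$$
By the subgradient optimality condition, $x$ is a best response exactly when there is $w\ge0$ such that:

- $\sum_jw_j=\omega_1\|y\|_\infty$;
- $w$ is supported on the largest coordinates of $x$;
- $x$ is supported on the largest coordinates of $M^1y-w$.

Fix a nonempty index set on which $x$ is maximal and outside which $w$ vanishes. Fix another on which $M^1y-w$ is maximal and outside which $x$ vanishes. Do the same for player 2. All conditions then become linear. So the equilibrium set is a finite union of projections of polyhedra, and it is bounded. ∎

## 7 Two Concrete Examples

**Example 7.1** *(A set that no Nash game produces).* Let $E=[-1,1]^2\setminus(0,1]^2$. By Theorem 3.1, $E$ is affinely isomorphic to the equilibrium set of a two-player distributionally robust game.

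The equilibrium set of a finite Nash game is defined by finitely many weak polynomial inequalities, and this property is preserved by affine isomorphisms. A standard argument shows that $E$ has no such description.

Suppose that $E=\{(a,b):\varphi_l(a,b)\ge0\text{ for all }l\}$, with each $\varphi_l$ nonzero. Write $\varphi_l=b^{k_l}\psi_l$ with $\psi_l(a,0)\not\equiv0$. Since $E$ contains a neighbourhood of $(-\frac12,0)$, every $k_l$ is even. Choose $a\in(0,1)$ with all $\psi_l(a,0)\neq0$. The points just below $(a,0)$ lie in $E$, so all $\psi_l(a,0)$ are positive. Then $E$ contains a neighbourhood of $(a,0)$, which is false.

**Example 7.2** *(A small interval game).* Let $\varepsilon=\frac12$, $c=1$, $s=2$, and
$$A=\begin{pmatrix}2&2\\2&1\\0&2\end{pmatrix}.$$
Then $u_1$ equals $x^\top Ay$ minus the sum of the two largest products $x_ay_b$. Consider
$$x=(6\sqrt2-8,\ 6-4\sqrt2,\ 3-2\sqrt2),\qquad y=(\sqrt2-1,\ 2-\sqrt2).$$
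The largest product is $x_1y_2$, followed by the tie $x_1y_1=x_2y_2$. So
$$D=\begin{pmatrix}2-\sqrt2&1\\0&\sqrt2-1\\0&0\end{pmatrix}$$
is a worst-case deviation. All entries of $(A-D)y$ equal $4-2\sqrt2$, and both entries of $x^\top A$ equal $4\sqrt2-4$. Hence $(x,y)$ is an equilibrium. The tie between two products is the mechanism that Theorem 4.1 uses on a larger scale.

## 8 Conclusions and Future Direction of Research

### 8.1 Conclusions

Loizou's theorem places the equilibrium sets of distributionally robust games among the semialgebraic sets. We have shown that, up to affine isomorphism, nonemptiness and compactness are the only further restrictions, even for two players. A zero-sum matrix game with one risk-averse player and intervals of a common length already has the topological variety and the exact complexity of general multi-player games.

### 8.2 Future Direction of Research

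- **Two uncertain, risk-averse players.** When $\varepsilon_1,\varepsilon_2<1$, our hard instances give one player certain payoffs. We do not know whether FIXP-hardness persists when $\varepsilon_1=\varepsilon_2<1$, the mean is zero-sum, and the support is a full cube.
- **Rational data without projection.** Theorem 3.1 uses the coordinates of a point of $E$ as data. It remains to determine which sets without rational points are equilibrium sets of rational games.
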